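\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Threshold Forwarding in Energy-Aware Epidemic Routing: A Corrected Theorem with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eshghi, Khouzani, Sarkar, Shroff and Venkatesh stated that, in their mean-field model of energy-aware epidemic routing, every optimal control is a threshold rule at every populated energy level $i\ge s$, where $s$ is the energy of one transmission. We show that this statement is false as printed, and give an elementary proof of the corrected statement. For strictly decreasing energy penalties, with either a fixed or a free terminal time, the threshold rule holds at all populated levels $i\ge 2s$. At each level $s\le i<2s$ it fails in an explicit network, provided the battery capacity is large enough. If the final delivery requires no energy, the same proof gives the rule at every populated level $i\ge s$. The proof consists of a change of clock and one exchange argument, and does not use the maximum principle. We also recover, at all levels, the positivity assertion of the original theorem and, for strictly convex penalties, the ordering of the times at which forwarding ends.
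\end{abstract}

\begin{IEEEkeywords}
DTN, Epidemic Routing, Threshold Policies, Time Change, Exchange Argument.
\end{IEEEkeywords}

\section{Introduction}

In a Delay Tolerant Network (DTN), a message travels by being copied between mobile nodes when they meet. More copies make timely delivery more likely, but each copy drains two batteries. A forwarding policy must decide which nodes pay this price, and when. Threshold rules, under which a node forwards at every opportunity until a deadline and never afterwards, are attractive because a few numbers describe them.

Optimality of threshold rules is known in several models that do not track individual batteries. Neglia and Zhang~\cite{neglia} obtain it when nodes know the number of copies, Altman \emph{et al.}~\cite{altman} for monotone relaying in a fluid model, and Singh \emph{et al.}~\cite{singh} for multiple destinations. De Pellegrini \emph{et al.}~\cite{depellegrini} obtain bang-bang controls for several classes of nodes. The closest work is that of Eshghi \emph{et al.}~\cite{eshghi} (see also~\cite{khouzani}), whose model we use. There, forwarding depends on residual energy, and a transmission costs $s$ units. Their main result~\cite[Theorem~2]{eshghi} makes two assertions about every optimal control and every level $i\ge s$. The level is either always empty or populated at all positive times, and in the latter case its control is a threshold rule. Their argument, the only one we know of, uses two forms of Pontryagin's Maximum Principle. It requires an analysis of normal and abnormal multipliers, one-sided derivatives of switching functions, and a separate three-case argument for positivity.

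We first describe the network by the number of transmissions made from each energy level. Both the state and the cost are affine in these counts (\S\ref{sec:model}).

Our main result, for strictly decreasing energy penalties, is a short proof of the positivity assertion at all levels $i\ge s$ and of the threshold assertion at all levels $i\ge 2s$ (\S\ref{sec:policies}, Theorem~\ref{thm:main}). We run the clock at a speed proportional to the susceptible population. In that clock, one level can make its transmissions earlier without disturbing the other levels, and a comparison of two fractions shows that this improves delivery. If the final delivery requires no energy, the proof covers every level $i\ge s$. A second exchange shows that, under strictly convex penalties, a populated level never stops forwarding before a lower one (Theorem~\ref{thm:order}).

The remaining part of the printed theorem, the threshold assertion for $s\le i<2s$, cannot be proved, because it is false in general. We give a network in which optimal controls exist and all of them begin by forwarding at such a level with probability $3/(3+4t)$ (\S\ref{sec:low}). We also determine the battery capacities for which the printed theorem is true, and locate the faulty step in~\cite{eshghi}.

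The general ideas behind the proof are not new. That earlier forwarding should help is the principle behind~\cite{altman}, and it is offered as intuition in~\cite[\S III-A]{eshghi}. Time changes are classical in epidemic theory~\cite{watson}, and cumulative variables are standard for fluid networks~\cite{chen}. No result of these papers is used below.

\section{System Model}\label{sec:model}

We recall the dynamics of~\cite{eshghi} in \S\ref{sec:dyn} and its two optimization problems in \S\ref{sec:obj}, and express both through transmission counts.

\subsection{System Dynamics}\label{sec:dyn}

A battery holds at most $B$ units of energy. Sending costs $s$ units and receiving costs $r$ units, where $0\le r\le s\le B$ are integers and $s\ge1$. Let $I_i(t)$ and $S_i(t)$ be the fractions of nodes with $i$ units that carry the message (\emph{infectives}) and that do not (\emph{susceptibles}). A \emph{control} $u=(u_s,\dots,u_B)$ consists of piecewise continuous forwarding probabilities $u_i(t)\in[0,1]$. Put $S=\sum_{j\ge r}S_j$ and $A=\sum_{j\ge s}u_jI_j$. With contact rate $\beta>0$,
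\begin{subequations}\label{eq:dyn}
\begin{align}
\dot S_i&=-\beta S_iA\quad(i\ge r),\qquad \dot S_i=0\quad(i<r),\label{eq:dynS}\\
\dot I_i&=\beta S_{i+r}A+\beta Su_{i+s}I_{i+s}-\beta Su_iI_i.\label{eq:dynI}
\end{align}
\end{subequations}
Here $u_i=0$ for $i<s$, and quantities with an index above $B$ are zero. The initial state is a probability vector with $S(0)>0$ and $I_j(0)>0$ for some $j\ge s$.

The right side of~\eqref{eq:dyn} is polynomial in the state and affine in $u$, sums to zero, and does not point out of the non-negative orthant. Hence, even for a merely measurable $u$, there is a unique solution, and it remains a probability vector. By Gr\"onwall's inequality it depends continuously, uniformly on bounded intervals, on $u\in L^1$.

Define the \emph{counts} $x=(x_s,\dots,x_B)$ of a control by
\[
x_i(t)=\int_0^t\beta Su_iI_i\,dt',\qquad |x|=\sum_i x_i,
\]
with $x_i=0$ for other indices. Let $q_i=S_{i+r}(0)/S(0)$ for $i\ge0$, so that $\sum_iq_i=1$.

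\begin{Lemma}\label{lem:counts}
For every measurable control, $S_{i+r}=q_iS$ and
\begin{align}
S&=S(x):=S(0)-|x|>0,\label{eq:S}\\
I_i&=I_i(x):=I_i(0)+q_i|x|+x_{i+s}-x_i.\label{eq:I}
\end{align}
Conversely, a Lipschitz function $y$ with $y(0)=0$ and $\dot y_i=\beta S(y)u_iI_i(y)$ a.e.\ for $s\le i\le B$ is the count vector of $u$.
\end{Lemma}

\begin{proof}
By~\eqref{eq:dynS}, all $S_j$ with $j\ge r$ are multiplied by the same positive factor $\exp(-\beta\int_0^tA)$. Thus $S>0$ and $S_{i+r}=q_iS$. Since $|x|$ has derivative $\beta SA$, integrating~\eqref{eq:dyn} gives~\eqref{eq:S} and~\eqref{eq:I}. For the converse, $x$ and $y$ solve the same initial value problem.
\end{proof}

\subsection{Throughput Constraint and Objective Functions}\label{sec:obj}

Suppose that a node needs $d$ units, $0\le d\le s$, to deliver the message to its destination. \emph{The model of~\cite{eshghi} is the case $d=s$}; allowing other values adds nothing to the proofs. The \emph{throughput} $E$ must satisfy
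\begin{equation}\label{eq:constraint}
E:=\int_0^TJ\,dt\ge\theta,\qquad J:=\sum_{i\ge d}I_i.
\end{equation}
Here $\theta=-\ln(1-p)/\beta_0>0$, where $p$ is the required delivery probability and $\beta_0$ is the rate of contact with the destination. Given penalties $a_0>a_1>\dots>a_B$, the \emph{energy cost} is $C=\sum_ia_i(S_i(T)+I_i(T))$.

\textbf{Problem 1: Fixed Terminal Time.} For a given $T$, minimize $C$ subject to~\eqref{eq:constraint}.

\textbf{Problem 2: Optimal Stopping Time.} For a given increasing function $f$, minimize $f(T)+C$, where $T$ is the time at which~\eqref{eq:constraint} holds with equality.

Call a level $i$ \emph{high} if $s+d\le i\le B$, and \emph{low} if $s\le i<s+d$. A node that forwards from a low level loses the ability to deliver. By Lemma~\ref{lem:counts},
\begin{align}
J&=J(x):=J(0)+Q|x|-\sum_{i\text{ low}}x_i,\label{eq:J}\\
C&=C_0+\sum_{i\ge s}c_ix_i(T),\label{eq:C}
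\end{align}
where $Q=\sum_{j\ge d}q_j\in[0,1]$, $C_0$ is a constant, and
\[
c_i=a_{i-s}-a_i+\sum_{j=0}^{B-r}q_j(a_j-a_{j+r})>0.
\]

\section{Optimal Forwarding Policies}\label{sec:policies}

We state the results in \S\ref{sec:structure}, and prove Theorems~\ref{thm:main} and~\ref{thm:order} in \S\ref{sec:proof1} and \S\ref{sec:proof2}.

\subsection{Structure of the Optimal Controls}\label{sec:structure}

For $s\le i\le B$, let
\[
t_i=\min\{t\in[0,T]:x_i(t)=x_i(T)\}
\]
be the time at which level $i$ finishes forwarding. Isolated values of a control have no effect, so identities for controls are meant almost everywhere. They then hold at every point of continuity.

\begin{Theorem}\label{thm:main}
Let $u$ be any optimal control for Problem~1 or Problem~2.
\begin{enumerate}
\item[(a)] For every high level $i$ with $I_i\not\equiv0$, we have $u_i=1$ on $(0,t_i)$ and $u_i=0$ on $(t_i,T]$.
\item[(b)] For every $s\le i\le B$, either $I_i\equiv0$ or $I_i>0$ on $(0,T]$.
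\end{enumerate}
\end{Theorem}

For $d=0$ every level $i\ge s$ is high, and this is the full conclusion of~\cite[Theorem~2]{eshghi}. For $d=s$ it is that theorem with the threshold assertion restricted to $i\ge2s$. The ordering in~\cite[Theorem~3]{eshghi} needs no restriction once $t_i$ is defined as above.

\begin{Theorem}\label{thm:order}
Suppose that $\{a_i\}$ is also strictly convex. Under any optimal control for either problem, $t_k\le t_i$ whenever $s\le k<i\le B$ and $I_i\not\equiv0$.
\end{Theorem}

The next result shows that Theorem~\ref{thm:main}(a) extends to the low levels when batteries are small, but not in general.

\begin{Theorem}\label{thm:low}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] If $B<s+d+r$, then under any optimal control for either problem, $t_i=0$ at every low level.
\item[(b)] Let $k$ be a low level and $B\ge k+s+r$. Take $\beta=1$, any strictly decreasing penalties, and
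\[
I_k(0)=I_{k+s}(0)=S_{k+s+r}(0)=\tfrac16,\quad S_{k+r}(0)=\tfrac12.
\]
For each $T>0$ and all $\theta$ in an interval of positive length, Problem~1 has an optimal control, and every optimal control satisfies
\begin{equation}\label{eq:singular}
u_k(t)=\frac{3}{3+4t}
\end{equation}
on an initial interval of positive length. The same holds for Problem~2 with any $\theta>0$ and $f(T)=KT$, if $K$ is large enough.
\end{enumerate}
\end{Theorem}

Taking $d=k=s$, we see that~\cite[Theorem~2]{eshghi} holds for all choices of the remaining data if and only if $B<2s+r$. In particular, it can fail for the values $B=5$, $s=2$, $r=1$ and $a_i=(B-i)^2$ used in the simulations of~\cite{eshghi}, although our initial state differs from theirs.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

\subsubsection{Fixed Terminal Time Problem}
Let $u$ be optimal, with counts $x$, and put $m=x(T)$. If $m=0$, the state is constant, $u_iI_i=0$ and $t_i=0$ for all $i\ge s$, and the theorem holds. Assume $m\ne0$. Vector inequalities are componentwise.

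\begin{Lemma}\label{lem:slack}
No measurable control has final counts at most $m$ and throughput greater than $\theta$.
\end{Lemma}

\begin{proof}
Suppose one does. If it transmits at all, switch it off shortly before its counts first reach their final value. In either case, by~\eqref{eq:C}, we obtain a measurable control with cost below the optimum and throughput above $\theta$. Both strict inequalities survive $L^1$ approximation by a step control, which contradicts optimality.
\end{proof}

We proceed in three steps: we change the clock, advance the transmissions of one level, and deduce positivity.

\medskip\noindent\textbf{Step 1: Changing the clock.}
Let $M=\max_{[0,T]}J$, first attained at time $t^*$. Switching $u$ off at $t^*$ freezes $J$ at $M$ and so preserves~\eqref{eq:constraint}. This cannot lower the cost, so $x(t^*)=m$ and $t^*>0$. For $t<t^*$, \eqref{eq:J} gives $0<M-J(x)\le Q(|m|-|x|)$. Thus $Q>0$. As $|m|-|x|=S(x)-S(m)<S(x)$, we get
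\begin{equation}\label{eq:key}
0<M-J(x)<Q\,S(x)\qquad(t<t^*).
\end{equation}

Now use the clock $\tau=\int_0^t\beta S\,dt'$, and write a prime for $d/d\tau$. The interval $[0,t^*]$ becomes $[0,\ell]$, and $x_k'=u_kI_k(x)$. A \emph{schedule} is a Lipschitz function $y$ on $[0,\ell]$ with
\[
y(0)=0,\quad y(\ell)=m,\quad 0\le y_k'\le I_k(y)\quad(s\le k\le B).
\]
Thus $x$ is a schedule. Every schedule has $S(y)\ge S(m)>0$, so we may define its \emph{deficit}
\[
D(y)=\int_0^\ell\frac{(M-J(y))^+}{\beta S(y)}\,d\tau,
\]
where $(\cdot)^+$ denotes the positive part.

\begin{Lemma}\label{lem:deficit}
The schedule $x$ minimizes $D$.
\end{Lemma}

\begin{proof}
We have $D(x)=\int_0^T(M-J(x))\,dt\le MT-\theta$. Given a schedule $y$, return to real time by $dt=d\tau/(\beta S(y))$. Use the forwarding probabilities $y_k'/I_k(y)$, with $0/0=0$, until $J(y)$ first equals $M$, and stay idle afterwards. That moment arrives because $J(y(\ell))=M$. By Lemma~\ref{lem:counts}, the counts of this measurable control follow $y$ until then. Hence they never exceed $m$, and $J\le M$ at all times. Its throughput $E$ on $[0,T]$ therefore satisfies
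\[
MT-E\le\int_0^\infty(M-J)\,dt\le D(y).
\]
Lemma~\ref{lem:slack} gives $E\le\theta$, so $D(y)\ge MT-\theta\ge D(x)$.
\end{proof}

\noindent\textbf{Step 2: Advancing one level.}
For $s\le i\le B$, let
\begin{equation}\label{eq:N}
N_i=I_i(0)+q_i|x|+x_{i+s}=I_i(x)+x_i
\end{equation}
be the total mass that has entered level $i$. It is non-negative and non-decreasing. Forwarding at full rate from this supply would give the count $h_i(\tau)=\int_0^\tau e^{\nu-\tau}N_i(\nu)\,d\nu$. Since $h_i\le(1-e^{-\tau})N_i$,
\begin{equation}\label{eq:h}
h_i'=N_i-h_i\ge e^{-\tau}N_i\ge0.
\end{equation}
Also $(h_i-x_i)'+(h_i-x_i)=(1-u_i)I_i(x)$, so
\begin{equation}\label{eq:gap}
h_i(\tau)-x_i(\tau)=\int_0^\tau e^{\nu-\tau}(1-u_i)I_i(x)\,d\nu\ge0.
\end{equation}

Fix a high level $i$, and set
\[
y_i=\min(h_i,m_i),\qquad y_k=x_k\quad(k\ne i).
\]
Then $z:=y_i-x_i\ge0$, $y(0)=0$ and $y(\ell)=m$. By~\eqref{eq:I}, $I_k(y)\ge I_k(x)\ge y_k'$ for $k\ne i$, while
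\[
I_i(y)\ge N_i-y_i\ge N_i-h_i=h_i'\ge y_i'\ge0.
\]
So $y$ is a schedule. Because $i$ is high, $J(y)=J(x)+Qz$. Wherever $z>0$, \eqref{eq:key} therefore gives
\[
\frac{M-J(y)}{S(y)}=\frac{M-J(x)-Qz}{S(x)-z}<\frac{M-J(x)}{S(x)}.
\]
The right side is positive, so the inequality stays strict on taking positive parts. As $z$ is continuous, Lemma~\ref{lem:deficit} forces $z\equiv0$. Hence $h_i=x_i$ as long as $x_i<m_i$. By~\eqref{eq:gap} and the definition of $t_i$, every high level satisfies
\begin{equation}\label{eq:threshold}
(1-u_i)I_i=0\ \text{ for }t<t_i,\qquad u_iI_i=0\ \text{ for }t>t_i.
\end{equation}

\noindent\textbf{Step 3: Positivity.}
First, $|x|>0$ on $(0,\ell]$. Indeed, if $x$ vanished on $[0,\delta]$ with $\delta>0$, the schedule $x(\min(\tau+\delta,\ell))$ would have a deficit smaller by $\delta(M-J(0))/(\beta S(0))>0$.

Next, \eqref{eq:N}--\eqref{eq:gap} give $e^{-\tau}N_i\le I_i\le N_i$, and the state is constant after $t^*$. For part~(b) it is thus enough that each of $I_i(0)$, $q_i|x|$ and $x_{i+s}$ be either identically zero or positive on $(0,\ell]$. This is clear for the first two. For the third, use downward induction on $i$. If $x_{i+s}\not\equiv0$, then $t_{i+s}>0$ and $I_{i+s}\not\equiv0$, so $I_{i+s}>0$ for $\tau>0$ by induction. The level $i+s\ge2s$ is high, so~\eqref{eq:threshold} gives $x_{i+s}'=I_{i+s}>0$ on an initial interval. Thus $x_{i+s}>0$ on $(0,\ell]$.

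This proves~(b). Dividing~\eqref{eq:threshold} by $I_i$ proves~(a).

\subsubsection{Optimal Stopping Time Problem}\label{sec:stopping}
An optimal pair $(u,T)$ for Problem~2 is optimal for Problem~1 with the same $T$. Otherwise some control satisfies~\eqref{eq:constraint} at a lower energy cost. That control reaches throughput $\theta$ at a time $T'\le T$, and stopping there raises neither $f$ nor, by~\eqref{eq:C}, the energy cost. This contradicts the optimality of $(u,T)$ and completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:order}}\label{sec:proof2}

By \S\ref{sec:stopping}, it suffices to treat Problem~1. We work in real time. Strict convexity makes $c_j$ strictly decreasing in $j$. Suppose that $I_i\not\equiv0$ and that $t_k>t_i$ for some $s\le k<i$, and take the least such $k$. Fix $\bar t\in(t_i,t_k)$ and put $\varepsilon=I_i(\bar t)/2$, which lies in $(0,\frac12]$ by Theorem~\ref{thm:main}(b). We transfer some transmissions from level $k$ to level $i$:
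\[
z=\varepsilon\,(x_k-x_k(\bar t))^+,\qquad y_k=x_k-z,\qquad y_i=x_i+z,
\]
and $y_j=x_j$ otherwise. All $y_j$ are non-decreasing, and $S(y)=S(x)$.

By~\eqref{eq:I}, only levels $k-s$ and $i$ lose population. Level $k-s$ does not transmit after $\bar t$, by the choice of $k$. At level $i$, the function $I_i(x)$ is non-decreasing after $\bar t$ and $z\le\varepsilon$. So on $[\bar t,T]$ we have $I_i(y)\ge\varepsilon$ and
\[
\dot y_i=\varepsilon\dot x_k\le\varepsilon\beta S\le\beta SI_i(y).
\]
Every other level $j$ that transmits after $\bar t$ has $I_j(y)\ge I_j(x)>0$ on $[\bar t,T]$. Hence $y$ is the count vector of a piecewise continuous control: after $\bar t$, use $\dot y_j/(\beta SI_j(y))$ at these levels and at $i$, and zero elsewhere.

If $i$ is low then so is $k$, so $J(y)\ge J(x)$ by~\eqref{eq:J}. The cost changes by $(c_i-c_k)z(T)<0$, a contradiction.\hfill$\square$

\section{The Low Energy Levels}\label{sec:low}

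We prove Theorem~\ref{thm:low} and then compare with the argument of~\cite{eshghi}. Theorems~\ref{thm:main} and~\ref{thm:order} do not depend on this section.

\subsection{Proof of Theorem~\ref{thm:low}(a)}

By \S\ref{sec:stopping}, we may consider Problem~1. Here $q_j=0$ at every high level. Given optimal counts $x$, let $y$ agree with $x$ at the high levels and vanish at the low ones. Then $S(y)\ge S(x)$, and $I_j(y)=I_j(x)$ for high $j$. So $y$ is produced by the control that equals $u_jS(x)/S(y)$ at the high levels and zero elsewhere. Moreover,
\[
J(y)-J(x)=(1-Q)\sum_{j\text{ low}}x_j\ge0.
\]
By~\eqref{eq:C} and optimality, $x_j(T)=0$ at every low level.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:low}(b)}

\subsubsection{An explicit solution}
Among the levels $i\ge s$, only $k$ and $k+s$ ever contain infectives. Write $v=x_k$ and $w=x_{k+s}$. Since $q_k=\frac34$ and $q_{k+s}=\frac14$,
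\begin{align*}
S&=\tfrac23-v-w,& I_{k+s}&=\tfrac16+\tfrac14(v-3w),\\
J&=\tfrac13+w,& I_k&=\tfrac16+\tfrac14(7w-v).
\end{align*}
Therefore $\frac13-w=I_{k+s}+S/4>0$, and
\begin{equation}\label{eq:w}
\dot w=u_{k+s}SI_{k+s}=u_{k+s}\Bigl[(\tfrac13-w)^2-\tfrac14(v-w)^2\Bigr].
\end{equation}
It follows that $\frac{d}{dt}(\frac13-w)^{-1}\le1$, and so $w\le t/(9+3t)$. Equality holds on an initial interval if and only if $u_{k+s}=1$ and $v=w$ there. In that case
\[
\dot v=\frac1{(3+t)^2},\qquad S=\frac2{3+t},\qquad I_k=\frac{3+4t}{6(3+t)},
\]
so $u_k=\dot v/(SI_k)$ is given by~\eqref{eq:singular}. Conversely, substitution shows that~\eqref{eq:singular} and $u_{k+s}=1$ produce $v=w=t/(9+3t)$.

The largest possible throughput is thus
\[
\theta_1(T)=\tfrac23T-\ln(1+T/3).
\]
For $\theta=\theta_1(T)$ there is exactly one feasible trajectory, and it obeys~\eqref{eq:singular} throughout. This is already a counterexample. We next show that the failure persists for smaller $\theta$.

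\subsubsection{Fixed terminal time}
For $0\le\sigma\le\sigma'\le T$, let $P(\sigma,\sigma')$ be the control in which $u_k$ follows~\eqref{eq:singular} until $\sigma$, $u_{k+s}=1$ until $\sigma'$, and each is zero afterwards. Let $\theta_0(T)$ be the throughput of $P(0,T)$. By the equality case above, $\theta_0(T)<\theta_1(T)$.

Every control is dominated by one in this family. To see this, let its final counts be $v(T)=\mu$ and $w(T)=\eta$. Since $v\le\mu$, \eqref{eq:w} gives
\[
\dot w\le F(w):=(\tfrac13-w)^2-\tfrac14\bigl((w-\mu)^+\bigr)^2.
\]
Let $\sigma$ be the time at which $t/(9+3t)$ reaches $\mu$, or $T$ if it does not do so by then. Under $P(\sigma,T)$ the two counts are $\min(W,\mu)$ and $W$, where $\dot W=F(W)$ and $W(0)=0$. As $F$ is locally Lipschitz, scalar comparison gives $w\le W$. Switch both levels off when $W$ first reaches $\eta$. The resulting member of the family has final counts at most $(\mu,\eta)$, and its second count is $\tilde w=\min(W,\eta)\ge w$. Its cost is no larger and its throughput is no smaller.

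Now let $\theta_0(T)<\theta\le\theta_1(T)$. The feasible pairs $(\sigma,\sigma')$ form a non-empty compact set on which the cost is continuous, so an optimal control exists. Apply the construction above to any optimal control. We have $\mu,\eta>0$, since otherwise the throughput is at most $\theta_0(T)$. Lemma~\ref{lem:slack} forces $w=\tilde w$. Hence $w=t/(9+3t)$ on an initial interval, and~\eqref{eq:singular} holds there.

\subsubsection{Optimal stopping time}
Fix $\theta>0$. Define $T_1<T_0$ by $\theta_1(T_1)=\theta_0(T_0)=\theta$, and let $K>(a_0-a_B)/(T_0-T_1)$. Since $J\ge\frac13$, every stopping time is at most $3\theta$. Minimize $KT+C$ over the compact set of triples $0\le\sigma\le\sigma'\le T\le3\theta$ satisfying~\eqref{eq:constraint}. A minimizer has $E=\theta$, since otherwise it could stop earlier. By domination, it is optimal for Problem~2.

The energy cost always lies in $[a_B,a_0]$, and the stopping time $T_1$ is attainable. So every optimal pair has $KT+a_B\le KT_1+a_0$. This gives $T<T_0$, that is, $\theta>\theta_0(T)$. By \S\ref{sec:stopping} and the fixed terminal time case, \eqref{eq:singular} holds on an initial interval.\hfill$\square$

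\subsection{Comparison with the Earlier Argument}

The discrepancy arises in the proof of~\cite[Lemma~5]{eshghi}, whose notation we borrow. The derivative of the switching function $\varphi_i$ contains
\[
\beta I_i\sum_{j\ge r}(\dot\rho_{j-r}+\dot\rho_{i-s}-\dot\rho_i)S_j.
\]
The explicit contribution of the throughput multiplier $\lambda_E\ge0$ to this sum is recorded there as $-\beta I_i\lambda_ES$. However, the co-state equations contain $-\lambda_E$ in $\dot\rho_j$ only for $j\ge s$. The contribution is therefore
\[
-\beta I_i\lambda_ES\,\bigl(Q-\mathbf 1_{\{i<2s\}}\bigr).
\]
For $i<2s$ this is non-negative, and it no longer follows that $\varphi_i$ decreases at its zeros. The recorded term is the one that arises when every infective can deliver, that is, when $d=0$.

\section{Future Research}

We have not described the optimal controls at the low levels of a general network. Theorem~\ref{thm:low} shows that such a description must allow forwarding probabilities strictly between zero and one. It would be useful to know which initial states exclude this behavior, and how much energy the best threshold rule loses when it occurs.

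\end{document}
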